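# A Streaming Algorithm with Optimal Regret for Infinite-Horizon Average-Reward Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in $d$-dimensional average-reward linear MDPs, assuming only that the Bellman optimality equation has a bounded solution $v^*$. Existing algorithms with $\sqrt T$ regret store the whole trajectory, and the one that is efficient for large state spaces runs in time cubic in $T$. We show that memory and time per step polylogarithmic in $T$ suffice. Our basic algorithm stores no transitions, uses $\widetilde O(d^7)$ memory, and has regret $\widetilde O(\mathrm{sp}(v^*)\sqrt{d^3T})$ up to a lower-order term. The full algorithm remains polylogarithmic in $T$ and attains the minimax leading term $\widetilde O(d\sqrt{\mathrm{sp}(v^*)T})$. Both rest on a multiscale clipping scheme, which also reduces average-reward learning with general function classes to online regression.

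## 1 Introduction

In average-reward reinforcement learning (RL), an agent acts along a single trajectory that is never reset. The model describes systems that run indefinitely. The agent's memory and its time per decision should therefore stay nearly constant as the number of steps $T$ grows.

For linear MDPs [13], such a learner with $\sqrt T$ regret is known when every policy mixes quickly and excites all feature directions [21]. The standard assumption is much weaker: the optimality equation has a solution of span at most $H$. Under it, Wei et al. [21] obtained regret $\widetilde O(H\sqrt{d^3T})$ with an intractable algorithm. Hong et al. [11] matched this in time polynomial in the number of states. Hong and Tewari [12] removed the dependence on the state space, using $O(T^3d^2A)$ operations for $A$ actions. They left open three problems: running time linear in $T$, a factor $\sqrt d$ in the regret, and general function approximation.

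These three algorithms store every transition, for a structural reason. Estimating the expected next value of a function $V$ requires evaluating $V$ at past states, so the regression must be redone whenever $V$ changes. A learner that discards its data needs new samples for each new $V$. Average-reward value iteration, however, passes through a number of functions that is polynomial in $T$. This leads to our question.

> *Can average-reward linear MDPs be learned at the optimal rate with memory and time per step polylogarithmic in $T$?*

They can (Theorems 9 and 10). This is an exponential improvement in the dependence of both resources on $T$, and the total time is nearly linear. The method extends to any function class with a suitable regression oracle (Theorem 12). It has three ingredients.

**Multiscale Clipping.** The value function is a short sum of increments of different sizes. Each increment is estimated only from data that arrive after its creation. Merging increments loses information, but we show that the loss is a small fraction of the progress made.

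**Self-Financing Gain Search.** We guess the optimal gain and restart whenever the guess is refuted. The surplus earned while the guess was too high pays for the restarts.

**Frozen Reference Function.** For the optimal rate, we subtract an approximate discounted value function whose value at each state is set only once. A single regression then handles almost all of the noise and is never restarted.

**Table 1.** Bounds under the optimality equation, with $H=\mathrm{sp}(v^*)\ge1$. Logarithmic factors are omitted.

| Algorithm | Regret | Memory | Total time |
|---|---|---|---|
| OLSVI.FH [21] | $\sqrt H(dT)^{3/4}$ | $T$ transitions | $\mathrm{poly}(T,d,A)$ |
| FOPO [21] | $H\sqrt{d^3T}$ | $T$ transitions | exponential in $d$ |
| $\gamma$-LSCVI-UCB [11] | $H\sqrt{d^3T}$ | $T$ transitions | $\mathrm{poly}(T,\lvert\mathcal S\rvert,d,A)$ |
| $\gamma$-DC-LSCVI-UCB [12] | $H\sqrt{d^3T}$ | $T$ transitions | $T^3d^2A$ |
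| **Basic (Theorem 9)** | $H\sqrt{d^3T}+d^{9/2}H$ | $d^7$ | $TAd^7$ |
| **Full (Theorem 10)** | $d\sqrt{HT}+\mathrm{poly}(d,H)$ | $A\,\mathrm{poly}(d,H)$ | $TA\,\mathrm{poly}(d,H)$ |
| Lower bound [22] | $d\sqrt{HT}$ | | |

The two-state instances of [22] are linear MDPs with exponentially many actions, so optimality here is among bounds that do not depend on $A$. The polynomials for the full algorithm have very high degree. That result says that small memory costs nothing in the leading term. The basic algorithm has moderate exponents.

### 1.1 Related Work

**Small memory.** Zanette and Wainwright [24] learn episodic linear MDPs with memory logarithmic in the number of episodes. They regenerate data by replaying old policies from the initial distribution, which requires resets. Their memory and regret also grow polynomially with the horizon. John et al. [14] trade space against regret in the episodic setting. Zhang and Xie [26] give a model-free algorithm with $\sqrt T$ regret for tabular average-reward MDPs.

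**Optimal rates and general classes.** Optimal leading terms are known for episodic linear MDPs [8] and tabular average-reward MDPs [4, 23]. He et al. [9] treat average reward with general function classes, using a computationally intractable algorithm.

**Techniques we build on.**

- Clipping a value function against earlier ones comes from [12].
- Estimating differences of value functions is the basis of variance-reduced value iteration [19, 16].
- A reference value that is set once per state appears in [27].
- Zhang et al. [25] bound the total variation of monotone value sequences in linear MDPs. Lemma 2 is a version of their observation.
- Our indexing follows Fenwick trees [6], and our updates resemble real-time dynamic programming [3].
- Our regression weights are those of [28, 10].

## 2 Preliminaries

**Notations.** Write $x_+=x\vee0$, $\mathrm{Clip}(x;a,b)=(x\vee a)\wedge b$, $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$ and $\mathrm{sp}(f)=\sup f-\inf f$. Fix $T\ge2$ and $\delta\in(0,1)$, and put
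$$\iota=\log(2dHT/\delta),\qquad L=\lceil\log_2T\rceil,\qquad \kappa=1+\lceil d\log_2(1+T^2)\rceil .$$
Both $x\lesssim y$ and $x=\widetilde O(y)$ mean $x\le c_*\iota^{c_*}y$ for an absolute constant $c_*$ that can be read off from the proofs. Memory counts real numbers, and time counts arithmetic operations. All functions are measurable.

### 2.1 Average-Reward RL

The MDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and an unknown kernel $P$. At step $t$ the learner sees $s_t$, chooses $a_t$, and moves to $s_{t+1}\sim P(\cdot\mid z_t)$, where $z_t=(s_t,a_t)$. We write $Pf(z)$ and $\mathbb Vf(z)$ for the mean and variance of $f$ under $P(\cdot\mid z)$.

**Assumption 1.** There are $J^*\in\mathbb R$ and a bounded $v^*$ with $J^*+v^*(s)=\max_a(r+Pv^*)(s,a)$ for all $s$.

Then $J^*\in[0,1]$ is the optimal gain, and the regret is $R_T=\sum_{t\le T}(J^*-r(z_t))$. Except in Corollary 11, the learner knows an integer $H\ge1\vee\mathrm{sp}(v^*)$.

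### 2.2 Discounted Setting

Let $V_\gamma^*$ be the bounded solution of $V=\max_a(r+\gamma PV)$.

**Lemma 1** (cf. [20, Lemma 2]). $\mathrm{sp}(V^*_\gamma-v^*)\le\mathrm{sp}(v^*)$ and $|(1-\gamma)V_\gamma^*-J^*|\le(1-\gamma)\mathrm{sp}(v^*)$.

*Proof.* The functions $\frac{J^*}{1-\gamma}+v^*-\sup v^*$ and $\frac{J^*}{1-\gamma}+v^*-\inf v^*$ are a subsolution and a supersolution of the discounted equation. Hence $V^*_\gamma$ lies between them. ∎

### 2.3 Linear MDPs

**Assumption 2** [13]. There is a known map $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\varphi\|_2\le1$ such that every $f:\mathcal S\to[-1,1]$ satisfies $Pf=\langle\varphi,w(f)\rangle$ for some $\|w(f)\|_2\le\sqrt d$.

Write $\varphi_t=\varphi(z_t)$. The first consequence of linearity limits how many functions can each have a large expectation somewhere.

**Lemma 2.** With $K=2d$, any functions $D_1,\dots,D_n\ge0$ with $n\le T$ and $\sum_jD_j\le1$ satisfy
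$$\sum_j\|PD_j\|_\infty\le K.\tag{1}$$

*Proof.* Choose a basis $\varphi(x_1),\dots,\varphi(x_{d'})$ of the span of the features whose volume is at least half the supremum over all such bases (a barycentric spanner [2]). By Cramer's rule, every feature has coefficients in $[-2,2]$. Thus $\|PD_j\|_\infty\le2\sum_iPD_j(x_i)$. Sum over $j$. ∎

The second consequence is that a fixed or nearly fixed function can be regressed online. A *regressor* with tolerance $C\ge1$ starts at some step and sees only later data. Number the steps from its start. At step $n$ it receives $\varphi_n$ and $y_n=f_n(s_{n+1})$, where the *target* $f_n:\mathcal S\to[0,1]$ is determined by the history up to $s_n$.

The regressor occasionally *publishes* a vector and a matrix, which define lower and upper bounds on $Pf_n$. Let $P_n^-$ and $P_n^+$ be the bounds in force at the start of step $n$.

**Lemma 3.** There is a regressor with $O(d^2)$ memory, $O(d^3)$ time per step and $P_1^-\le0$. It publishes whenever it is told that the target has changed, and at most $\kappa$ other times. If $\sum_{i<n}P|f_i-f_n|(z_i)\le C$ for all $n$, then for all $n$ we have $P_n^-\le Pf_n\le P_n^+$ and
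$$\Big|\sum_{i\le n}\big(P_i^\pm(z_i)-y_i\big)\Big|\lesssim d\Big(\sum_{i\le n}\mathbb Vf_i(z_i)\Big)^{1/2}+d^{3/2}Cn^{1/4}.$$

The statistical claims in this and later lemmas hold on one *good event* of probability at least $1-\delta$, defined in Appendix A. Bounds on memory and time hold always.

### 2.4 Previous Work

At every step, the algorithm of [12] recomputes up to $T$ value functions by regression on the full history. Regression can expand the supremum norm, so the new functions may be far from the old ones. The algorithm therefore clips each function to a band around its predecessors, which controls a telescoping term in the regret.

We use clipping for a different purpose. If two functions differ by at most $\Delta$, then the number of new samples needed to estimate their difference scales with $\Delta^2$. Frequent small changes and rare large changes are then both affordable.

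## 3 Algorithm Design and Analysis

### 3.1 Multiscale Clipping

Let $G=4H$ and $0<\epsilon\le1$. Our main subroutine takes a known cost $c:\mathcal S\times\mathcal A\to[-\epsilon,G]$. The example to keep in mind is $c=J-r$, where $J$ is a guess for $J^*$.

Call $c$ *feasible* if some $h^*:\mathcal S\to[0,G)$ satisfies $h^*\ge\min_a(c+Ph^*)$. The subroutine keeps its total cost small, and it may stop and *reject* only if $c$ is infeasible.

It works by raising a lower bound $h$ on $h^*$. An integer counter records its progress, and each unit of the counter allows $h$ to rise by $\rho$. Set
$$M=3\kappa K(L+1)G,\qquad\rho=2^{-L}M,$$
and let $B\ge(L+1)M/G$ be a power of two.

For an integer $j\ge1$, let $\langle j\rangle_B$ and $\langle j\rangle_2$ be the largest powers of $B$ and of $2$ that divide $j$. Define
$$\mathrm{pa}(j)=j-\langle j\rangle_B,\qquad\Delta_j=\rho\langle j\rangle_B,\qquad j^-=j-\langle j\rangle_2,\qquad b_j=G\wedge\rho\langle j\rangle_2 .$$
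Let $\mathrm{Path}(k)=\{k,\mathrm{pa}(k),\mathrm{pa}(\mathrm{pa}(k)),\dots,0\}$. For example, if $B=4$ then $\mathrm{Path}(27)=\{27,26,25,24,20,16,0\}$.

The map $\mathrm{pa}$ lowers the last nonzero base-$B$ digit by one. Hence $j^-\in\mathrm{Path}(j)$, and for $1\le j\le k$,
$$j\in\mathrm{Path}(k)\iff(j,k]\text{ contains no multiple of }B\langle j\rangle_B.\tag{2}$$

When the counter equals $k$, only the *nodes* $j\in\mathrm{Path}(k)$ are stored. A node $j\ge1$ holds a function $h_j$ and a regressor with tolerance $1$ and fixed target $D_j/b_j$, where
$$D_j=h_j-h_{j^-}.$$
Let $\ell_{j,t}$ be $b_j$ times the maximum of $0$ and all lower bounds this regressor has published by the start of step $t$. By Lemma 3,
$$\ell_{j,t}\text{ starts at }0,\text{ is nondecreasing in }t,\text{ changes at most }\kappa\text{ times, and is at most }PD_j.\tag{3}$$

> **Algorithm 1: Multiscale clipped value iteration**
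>
> Set $k_1=0$ and $h_0=0$. For $t=1,2,\dots$:
>
> 1. Put $S_{0,t}=0$, and $S_{j,t}=S_{j^-,t}+\ell_{j,t}$ for the other $j\in\mathrm{Path}(k_t)$. Define
> $$Q_t=c+\max_{j\in\mathrm{Path}(k_t)}S_{j,t},\qquad U_t=G\wedge\min_aQ_t(\cdot,a).$$
> 2. Play $a_t\in\arg\min_aQ_t(s_t,a)$, unless the caller overrides it. Pass the transition to all stored regressors.
> 3. If $U_t(s_t)=G$, reject.
> 4. Let $x_t=U_t(s_t)-h_{k_t}(s_t)$. If $x_t<\rho$, set $k_{t+1}=k_t$ and go to the next step.
> 5. Take the largest $i$ with $\rho B^i\le x_t$, and let $j$ be the least multiple of $B^i$ greater than $k_t$. If $j>2^L$, reject.
> 6. Set $k_{t+1}=j$ and create node $j$ with
> $$h_j=\mathrm{Clip}\big(U_t;\ h_{\mathrm{pa}(j)},\ h_{\mathrm{pa}(j)}+\Delta_j\big).$$
> Erase all nodes outside $\mathrm{Path}(j)$.

In line 6 we have $\mathrm{pa}(j)\le k_t<j$, so (2) gives $\mathrm{Path}(j)\subseteq\mathrm{Path}(k_t)\cup\{j\}$. Thus every node that is needed is in memory and was once a value of the counter. By construction, $0\le h_j\le G$ and $0\le D_j\le b_j$.

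The two bases have separate roles. Base $2$ writes $h_{k_t}$ as a sum of at most $L+1$ increments, which keeps the estimation error small. Base $B$ delays erasure, with the following effect.

**Lemma 4 (Little is forgotten).** If node $j$ is created at step $t$, then $h_{k_t}-\Delta_j/B\le h_j\le h_{k_t}+\Delta_j$.

This holds at every state, including states whose features have not been observed for a long time. The sequence $h_{k_t}$ is therefore almost increasing, and (1) limits how far it can move in total.

**Lemma 5 (Bounded movement).** The nodes created in a run satisfy $\sum_j\|PD_j\|_\infty\le2K(L+1)G$, and line 5 never rejects.

**Lemma 6 (Cost of a run).** Let $X=\sum_tc(z_t)$ be the total cost of a run of at most $T$ steps, $N$ of which are overridden.

1. If $c$ is feasible, the run does not reject.
2. $X\lesssim G\sqrt{d^3T}+d^{9/2}G+BM+GN$.
3. If $\epsilon=1/(d^6M^4G)$ and $B\ge M/\epsilon$, then $X\lesssim\sqrt T+BM+GN$.

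Parts 2 and 3 do not require feasibility. Appendix B proves the three lemmas.

### 3.2 Self-Financing Gain Search

Let $\bar X$ be the bound in part 2 or part 3 of Lemma 6 with $N=0$, including the hidden factor.

> **Algorithm 2: Gain search**
>
> Set $\bar J=1$. At step $t$, where $2^i\le t<2^{i+1}$, the guess is $J_t=\bar J-2\bar X/2^i$.
>
> Act according to Algorithm 1, with a cost $c_t$ built from $J_t$. If the run rejects at step $t$, set $\bar J\leftarrow J_t$. Start a new run after each rejection and at each $t=2^i$.

**Lemma 7.** Suppose no run with $J_t\le J^*$ rejects, and let $F$ be the number of rejections. Then
$$\sum_t(J^*-J_t)+F\bar X\le(2L+3)\bar X.$$

*Proof.* The hypothesis gives $\bar J\ge J^*$ throughout. Let $F_i$ count the rejections in the period $[2^i,2^{i+1})$. Each rejection in period $i+1$ lowers $\bar J$ by $\bar X/2^i$, so $\bar J\ge J^*+F_{i+1}\bar X/2^i$ during period $i$.

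Period $i$ therefore contributes at most $2\bar X-F_{i+1}\bar X$ to the sum. This includes the last period, for which $F_{i+1}=0$. There are at most $L+1$ periods, and $F_0\le1$. ∎

The **basic algorithm** is Algorithm 2 with $\epsilon=1$, cost $c_t=(J_t-r)\vee(-1)$, the smallest allowed $B$, and $\bar X$ from Lemma 6(2).

### 3.3 Frozen Reference Function

Lemma 6(3) needs a cost that is almost nonnegative. We obtain one by shaping the reward with an approximation of $V_\gamma^*$, where
$$\epsilon=\frac1{d^6M^4G},\qquad\Gamma=\frac{2H}\epsilon,\qquad\gamma=1-\frac1\Gamma .$$
The horizon $\Gamma$ and the inverse accuracy $1/\epsilon$ are polylogarithmic in $T$, so a small buffer of transitions is enough.

**Lemma 8.** There is a procedure that divides time into at most $\kappa$ phases. It supplies a set $\mathcal E_t\subseteq\mathcal S$, an exploratory action for each state of $\mathcal E_t$, and a function $W_t:\mathcal S\to[0,\Gamma]$, all fixed within a phase. Suppose the learner takes the exploratory action whenever $s_t\in\mathcal E_t$. Then:

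1. $W_t\ge V^*_\gamma$ everywhere, and $W_t\le V_\gamma^*+\epsilon/2$ outside $\mathcal E_t$.
2. If $s\notin\mathcal E_t$, then $W_{t'}(s)=W_t(s)$ for all $t'\ge t$.
3. Both $\sum_t\mathbf 1\{s_t\in\mathcal E_t\}$ and $\sum_tP(\mathcal E_t\mid z_t)$ are at most a known number $C$ with $1\le C\lesssim d^3\Gamma^{17}$.

Its memory and time per step are $\widetilde O(Ad^5\Gamma^{15})$.

The procedure is given in Appendix C. The **full algorithm** runs it together with one regressor that has targets $W_t/\Gamma$ and tolerance $C$. This regressor is told to publish at each new phase and is never restarted.

By part 2, $|W_t-W_{t'}|/\Gamma\le\mathbf 1_{\mathcal E_t}$ for $t'\ge t$. Part 3 then gives the hypothesis of Lemma 3. Hence $\overline{PW}_t:=\Gamma P_t^+\ge PW_t$.

The full algorithm follows Algorithm 2 with $\bar X$ from Lemma 6(3), the least power of two $B\ge M/\epsilon$, and
$$c_t(s,a)=\begin{cases}-\epsilon,&s\in\mathcal E_t,\\ \big(J_t-r(s,a)+W_t(s)-\overline{PW}_t(s,a)\big)\vee(-\epsilon),&s\notin\mathcal E_t.\end{cases}$$
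On $\mathcal E_t$ it overrides Algorithm 1 with the exploratory action. It also starts a new run at each of the at most $2\kappa$ publications of $\overline{PW}$, so the cost is fixed within a run.

### 3.4 Regret Analysis

**Feasibility.** We first check that $c_t$ is feasible when $J_t\le J^*$, so that Lemma 7 applies. For the basic algorithm, $c_t\le J^*-r$, and $h^*=\sup v^*-v^*$ is a witness.

For the full algorithm, Lemmas 1 and 8 give $c_t\le1+\epsilon/2+2H\le G$ for every guess. Put
$$W^\circ=W_t\wedge(V_\gamma^*+\epsilon/2),\qquad c^\circ(s,a)=J^*-r(s,a)+W^\circ(s)-PW^\circ(s,a).$$
Since $V_\gamma^*(s)\ge(r+\gamma PV_\gamma^*)(s,a)$, Lemma 1 gives
$$c^\circ\ge J^*-(1-\gamma)PV_\gamma^*-\epsilon/2\ge-H/\Gamma-\epsilon/2=-\epsilon .$$
Also $W^\circ\le W_t$, with equality outside $\mathcal E_t$. Hence $J_t\le J^*$ implies $c_t\le c^\circ$.

The function $h^*=W^\circ-v^*-\inf(W^\circ-v^*)$ takes values in $[0,H+1]$. By Assumption 1 it satisfies $h^*=\min_a(c^\circ+Ph^*)$. So $c_t$ is feasible.

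**The basic algorithm.** There are at most $F+L+1$ runs, each of cost at most $\bar X$. Since $J_t-r\le c_t$, Lemma 7 gives $R_T\le(3L+4)\bar X$. Here $M\lesssim d^2H$ and $B\lesssim d^2$. With the resource bounds of Section 3.5, this proves the following.

**Theorem 9.** Under Assumptions 1 and 2, with probability at least $1-\delta$, the basic algorithm satisfies
$$R_T\le\widetilde O\big(H\sqrt{d^3T}+d^{9/2}H\big).$$
It stores no past transitions, uses $\widetilde O(d^7)$ memory, and takes $\widetilde O(Ad^7)$ time in every step.

**The full algorithm.** When $s_t\notin\mathcal E_t$, we have $J_t-r(z_t)\le c_t(z_t)+\overline{PW}_t(z_t)-W_t(s_t)$. In the other steps, of which there are at most $C$, this fails by at most $\Gamma+2$. Therefore
$$R_T\le\underbrace{\sum_t\big(J^*-J_t+c_t(z_t)\big)}_{(a)}+\underbrace{\sum_t\big(\overline{PW}_t(z_t)-W_t(s_{t+1})\big)}_{(b)}+\underbrace{\sum_t\big(W_t(s_{t+1})-W_t(s_t)\big)}_{(c)}+(\Gamma+2)C .$$

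**Bounding (a).** There are at most $F+L+1+2\kappa$ runs and at most $C$ overrides in total. Lemmas 6(3) and 7 give $(a)\lesssim d\sqrt T+dBM+GC$.

**Bounding (b).** By Lemma 3,
$$(b)\lesssim d\Big(\sum_t\mathbb VW_t(z_t)\Big)^{1/2}+\Gamma d^{3/2}CT^{1/4}.$$
The last term is at most $d\sqrt T+d^2\Gamma^2C^2$. By Lemma 8,
$$\sum_t\mathbb VW_t(z_t)\le2\sum_t\mathbb VV_\gamma^*(z_t)+\epsilon^2T+2\Gamma^2C .$$
The function $f=\sup V_\gamma^*-V_\gamma^*$ takes values in $[0,2\,\mathrm{sp}(v^*)]$ and satisfies $f(s)-Pf(s,a)\le(1-\gamma)PV^*_\gamma(s,a)\le1$. Lemma 13 in Appendix A then gives $\sum_t\mathbb VV^*_\gamma(z_t)\lesssim\mathrm{sp}(v^*)T+H^2$.

**Bounding (c).** The sum telescopes within each phase, so $(c)\le\kappa\Gamma$.

We have $BM\lesssim\Gamma^2$ and $\Gamma\lesssim d^{14}H^6$. Every term without a factor $\sqrt T$ is thus $\lesssim d^2\Gamma^2C^2\lesssim d^8\Gamma^{36}$. This gives our main result.

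**Theorem 10.** There is an absolute constant $q$ such that, under Assumptions 1 and 2, with probability at least $1-\delta$, the full algorithm satisfies
$$R_T\le\widetilde O\Big(d\sqrt{(1+\mathrm{sp}(v^*))\,T}+(dH)^q\Big).$$
Its memory and its time in every step are $\widetilde O(A(dH)^q)$.

The proof gives $q=512$, which we have not tried to reduce. Since $H$ does not appear in the leading term, it can be taken to be a small power of $T$, as in [4, 23].

**Corollary 11 (Unknown span).** Fix $\nu\in(0,1/4]$. With $H=\lceil T^{\nu/q}\rceil$, the full algorithm uses $\widetilde O(Ad^qT^\nu)$ memory and time per step. Whatever the span, with probability at least $1-\delta$,
$$R_T\le\widetilde O\Big(d\sqrt{(1+\mathrm{sp}(v^*))T}+d^{2q}+\mathrm{sp}(v^*)^{q/\nu}\Big).$$

*Proof.* If $H\ge\mathrm{sp}(v^*)$, use Theorem 10 and $d^qT^{1/4}\le\sqrt T+d^{2q}$. Otherwise $R_T\le T\le\mathrm{sp}(v^*)^{q/\nu}$. ∎

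### 3.5 Computational Complexity

A path has at most $B(L+1)$ nodes. Each node has at most $\kappa$ publications of size $O(d^2)$. Apart from the cost $c$, the function $U_t$ is therefore described by $\widetilde O(Bd^3)$ numbers. This description does not refer to any $h_j$, so no recursion through erased nodes arises.

Node $j$ keeps a copy of the $U_t$ from which it was created. All stored functions $h_j$ can then be evaluated at a state in one pass along the path. A step creates at most one node. Algorithm 1 thus needs $\widetilde O(B^2d^3)$ memory and $\widetilde O(AB^2d^3)$ time in every step.

For the basic algorithm, $B\lesssim d^2$. For the full algorithm, $B\lesssim\Gamma^2$, and we add one regressor and the procedure of Lemma 8. This proves the resource bounds in both theorems.

### 3.6 General Function Classes

We now drop Assumption 2 and assume a supervised learner that bounds its own error, in the spirit of [17].

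An *$(\omega,\kappa)$-oracle*, with $\omega,\kappa\ge1$, sees only pairs $(z_i,y_i)$ with $y_i\in[0,1]$. Before the $n$-th pair it outputs a function $\ell_n$. These functions satisfy $0=\ell_1\le\ell_2\le\cdots$ and change at most $\kappa$ times. Suppose the $z_i$ are chosen adaptively and each $y_i$ has conditional mean $Pf(z_i)$ for a fixed $f:\mathcal S\to[0,1]$. We require that, with probability at least $1-\delta/(20T)$,
$$\ell_n\le Pf\quad\text{and}\quad\sum_{i\le n}(Pf-\ell_i)(z_i)\le\omega\sqrt n\qquad\text{for all }n\le2T^2 .$$
The motivating example is rarely updated least squares over a class of small eluder dimension that contains every $Pf$ [18, 15].

**Theorem 12.** Suppose Assumption 1 holds and an $(\omega,\kappa)$-oracle is given. Run the basic algorithm with the oracle in place of the regressors, and with $K$ and $\bar X$ as in Appendix D. With probability at least $1-\delta$,
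$$R_T\le\widetilde O\big(\omega^2H\sqrt{\kappa T}+\omega^4\kappa^2H\big).$$
At any time the algorithm runs $\widetilde O(\kappa\omega^2)$ copies of the oracle and stores $\widetilde O(\kappa^2\omega^4)$ of their outputs.

No rank condition is needed, because the existence of the oracle already implies (1).

## 4 Conclusion

An average-reward linear MDP can be learned at the minimax rate with memory and time per step polylogarithmic in $T$. The main open problem is the size of the polynomials. We do not know whether the optimal rate is possible with a small lower-order term, or with the $O(d^2)$ memory of a linear bandit algorithm. It is also open whether the factor $T^\nu$ in Corollary 11 can be removed.

## Appendix A Concentration Inequalities

We use three standard facts. The first two hold simultaneously for all $n\le T$, with failure probability $\delta/(20T)$. Write $Z_n=I+\sum_{i<n}x_ix_i^\top$.

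**(F)** Martingale differences with $|\eta_i|\le b$ and conditional variances $v_i$ satisfy $|\sum_{i\le n}\eta_i|\lesssim(\sum_{i\le n}v_i)^{1/2}+b$. This is Freedman's inequality [7] with a union bound over dyadic values of the total variance.

**(S)** [28, Theorem 4.3] Let $x_i\in\mathbb R^d$ be predictable, and let $\eta_i$ be martingale differences of conditional variance at most $1$. Suppose $\|x_i\|_2,|\eta_i|\le\sqrt T$ and $|\eta_i|\,\|x_i\|_{Z_i^{-1}}\le1$. Then $\|\sum_{i<n}x_i\eta_i\|_{Z_n^{-1}}\le c_1\sqrt d\,\iota$ for an absolute constant $c_1$.

**(E)** [1, Lemmas 11 and 12] If $\|x_i\|_{Z_i^{-1}}\le1$ for all $i$, then $\sum_{i\le n}\|x_i\|^2_{Z_i^{-1}}\le2\log\det Z_{n+1}$. If $i\le n$ and $\det Z_n\le2\det Z_i$, then $\|x\|_{Z_i^{-1}}\le\sqrt2\|x\|_{Z_n^{-1}}$ for all $x$.

We apply (F) and (S) at most eight times for each possible starting step: six times for a node created there, and twice for a phase starting there. Each application is conditional on the history at that step. There are seven further applications of concentration bounds, including (8) below. The *good event* is the event that all of them hold. Its probability is at least $1-\delta$.

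The next lemma is a standard total-variance argument. See [23] for the case of $V^*_\gamma$.

**Lemma 13.** Let $f:\mathcal S\to[0,b]$ be determined at step $t_0$. Over every interval of steps starting at $t_0$,
$$\sum_t\mathbb Vf(z_t)\lesssim b\sum_t\big(f(s_t)-Pf(z_t)\big)_++b^2.$$

*Proof.* Call the left side $\mathcal V$ and write
$$\mathbb Vf(z_t)=[Pf^2(z_t)-f^2(s_{t+1})]+[f^2(s_{t+1})-f^2(s_t)]+[f^2(s_t)-(Pf(z_t))^2].$$
Since $\mathbb V(f^2)\le4b^2\,\mathbb Vf$, (F) bounds the sum of the first brackets by $\widetilde O(b\sqrt{\mathcal V}+b^2)$. The second brackets sum to at most $b^2$. Each third bracket is at most $2b(f(s_t)-Pf(z_t))_+$. Solve for $\mathcal V$. ∎

### A.1 Proof of Lemma 3

**Construction.** Let $\beta=(c_1+2)\sqrt d\,\iota$ and $\Lambda_n=I+\sum_{i<n}\varphi_i\varphi_i^\top$. For $k=1,2$ define
$$m_{k,n}=\mathrm{Clip}\Big(\varphi_n^\top\Lambda_n^{-1}\sum_{i<n}\varphi_iy_i^k;\,0,1\Big),\qquad e_n=(\beta+2C)\|\varphi_n\|_{\Lambda_n^{-1}}.$$
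The weighted estimate is given by
$$\Sigma_n=I+\sum_{i<n}\frac{\varphi_i\varphi_i^\top}{\sigma_i^2},\qquad w_n=\Sigma_n^{-1}\sum_{i<n}\frac{\varphi_iy_i}{\sigma_i^2},$$
$$\sigma_n^2=\max\Big\{m_{2,n}-m_{1,n}^2+3e_n,\ C\|\varphi_n\|_{\Sigma_n^{-1}},\ \frac1T\Big\}.$$

The regressor publishes $(w_n,\Sigma_n)$ at $n=1$, when the target changes, and when $\det\Sigma_n$ exceeds twice its last published value. A publication $(w,\Sigma)$ defines $P^\pm=\langle\varphi,w\rangle\pm\beta\|\varphi\|_{\Sigma^{-1}}$. Since $\det\Sigma_n\le(1+T^2)^d$, the number of publications is as claimed. Only running sums are stored.

**Validity.** We have
$$\Sigma_n(w_n-w(f_n))=-w(f_n)+\sum_{i<n}\frac{\varphi_i\,(y_i-Pf_i(z_i))}{\sigma_i^2}+\sum_{i<n}\frac{\varphi_i\,P(f_i-f_n)(z_i)}{\sigma_i^2}.\tag{4}$$

First take the same identity with unit weights and targets $f_i^k$. Its three terms have $\Lambda_n^{-1}$-norm at most $\sqrt d$, $c_1\sqrt d\,\iota$ and $2C$, by Assumption 2, (S) and the hypothesis. Hence $|m_{k,n}-Pf_n^k(z_n)|\le e_n$, and
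$$\mathbb Vf_n(z_n)\le\sigma_n^2\le\mathbb Vf_n(z_n)+6e_n+C\|\varphi_n\|_{\Sigma_n^{-1}}+1/T.\tag{5}$$

Now apply (S) with
$$x_i=\varphi_i/\sigma_i,\qquad\eta_i=\mathbf 1\{\sigma_i^2\ge\mathbb Vf_i(z_i)\}\,(y_i-Pf_i(z_i))/\sigma_i.$$
Its conditions follow from the definition of $\sigma_i$, and by (5) every indicator equals one. The last term of (4) has $\Sigma_n^{-1}$-norm at most $1$, because $\|\varphi_i\|_{\Sigma_n^{-1}}/\sigma_i^2\le1/C$. So $\|w_n-w(f_n)\|_{\Sigma_n}\le\beta$. The target is constant between publications, so $P_n^-\le Pf_n\le P_n^+$.

**Total error.** Let $Y=\sum_{i\le n}\|\varphi_i\|_{\Sigma_i^{-1}}$ and $\mathcal V=\sum_{i\le n}\mathbb Vf_i(z_i)$. We have $\|x_i\|^2_{\Sigma_i^{-1}}\le1/C\le1$, and (E) gives $\sum_ie_i\lesssim dC\sqrt n$. By Cauchy–Schwarz, (E) and (5),
$$Y^2\lesssim d\sum_i\sigma_i^2\lesssim d\,(\mathcal V+dC\sqrt n+CY).$$
Hence $Y\lesssim\sqrt{d\mathcal V}+dCn^{1/4}$. By the second part of (E), $\sum_i|P_i^\pm-Pf_i|(z_i)\le2\sqrt2\beta Y$. Finally, (F) gives $|\sum_i(Pf_i(z_i)-y_i)|\lesssim\sqrt{\mathcal V}+1$. ∎

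## Appendix B Multiscale Clipping

Steps are numbered from the start of the run, and sums over $j$ range over the nodes it creates. These lie in $[1,2^L]$, and at most $2^{L-i}$ of them have $\langle j\rangle_2=2^i$. Therefore
$$\sum_j\Delta_j\le(L+1)M,\qquad\sum_jb_j\le(L+1)M.\tag{6}$$
By (3), $S_{j,t}\le Ph_j\le Ph_{k_t}$ for $j\in\mathrm{Path}(k_t)$. So $Q_t\le c+Ph_{k_t}$.

### B.1 Proof of Lemma 4

Let $p=\mathrm{pa}(j)$. The upper bound follows from $h_j\le h_p+\Delta_j$ and $h_p\le h_{k_t}$. If $k_t=p$, the lower bound is immediate. Otherwise $u=\langle j\rangle_B/B$ is an integer.

Take any $i\in\mathrm{Path}(k_t)$ with $i>p$, created at step $\tau<t$. We claim that $U_\tau\le U_t+\rho u$.

Since $p$ was a value of the counter before $i$, we have $p\le k_\tau\le k_t<j$. So $(k_\tau,k_t]$ contains no multiple of $Bu$. Let $n\in\mathrm{Path}(k_\tau)$, and round $n$ down to a multiple $n'$ of $u$. Iterating $n\mapsto n^-$ leads from $n$ to $n'$, and (3) gives $\ell_{m,\tau}\le\rho(m-m^-)$ at each node $m$ on the way. Hence $n'\in\mathrm{Path}(k_\tau)$ and
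$$S_{n,\tau}\le S_{n',\tau}+\rho u.$$
Either $n'=0$ or $\langle n'\rangle_B\ge u$, so (2) shows that $n'$ is still in $\mathrm{Path}(k_t)$. By (3), $S_{n',\tau}\le S_{n',t}$. Maximizing over $n$ proves the claim.

Each such $i$ therefore satisfies $h_i\le h_{\mathrm{pa}(i)}\vee(U_t+\rho u)$. Going along the path gives $h_{k_t}\le h_p\vee(U_t+\rho u)$. Also $h_{k_t}\le h_p+\rho(k_t-p)\le h_p+\Delta_j$. Together,
$$h_{k_t}\le\mathrm{Clip}(U_t+\rho u;\ h_p,\ h_p+\Delta_j)\le h_j+\rho u,$$
and $\rho u=\Delta_j/B$. ∎

### B.2 Proof of Lemma 5

**The increments.** By Lemma 4, any two counter values $k\le k'$ satisfy $h_k\le h_{k'}+\sum_{k<j\le k'}\Delta_j/B$.

Let $j_1<\dots<j_n$ be the created nodes with a given value of $\langle j\rangle_2$. Then $j_m\le j_{m+1}^-$, and the intervals $(j_m,j_{m+1}^-]$ are disjoint. By (6),
$$\sum_mD_{j_m}=h_{j_n}-h_{j_1^-}+\sum_{m<n}\big(h_{j_m}-h_{j_{m+1}^-}\big)\le G+\frac{(L+1)M}B\le2G .$$
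Apply (1) to each of the $L+1$ possible values of $\langle j\rangle_2$. This gives the first claim.

**The counter.** Define
$$\Phi_t=G+\sum_{\tau<t}\sup_s\,(U_{\tau+1}-U_\tau)_+(s).$$
Erasing nodes cannot raise $U$. Creating node $j$ cannot raise it either, since initially $S_j=S_{j^-}$. So $U$ rises only when some $\ell_j$ changes. By (3), this happens at most $\kappa$ times for each node, each time by at most $\|PD_j\|_\infty$. Hence
$$\Phi_t\le G+2\kappa K(L+1)G\le M.$$

We show by induction that the index $j$ proposed at step $t$ satisfies $\rho j\le\Phi_t$. This gives $j\le2^L$.

By line 5, $\rho(j-k_t)\le U_t(s_t)-h_{k_t}(s_t)$. Let $i$ be the largest element of $\mathrm{Path}(k_t)$ such that $i=0$ or $h_i(s_t)<h_{\mathrm{pa}(i)}(s_t)+\Delta_i$. All larger nodes of the path are clipped from above at $s_t$, so $h_{k_t}(s_t)=h_i(s_t)+\rho(k_t-i)$. Thus
$$\rho j\le\rho i+U_t(s_t)-h_i(s_t).$$
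If $i=0$, the right side is at most $G\le\Phi_t$. Otherwise $i$ was created at a step $\tau<t$. Then $h_i(s_t)\ge U_\tau(s_t)$, and $\rho i\le\Phi_\tau$ by induction. So
$$\rho j\le\Phi_\tau+U_t(s_t)-U_\tau(s_t)\le\Phi_t .\qquad∎$$

### B.3 Proof of Lemma 6

**Part 1.** Let $h^*$ witness feasibility. If all stored functions are at most $h^*$, then $U_t\le\min_a(c+Ph^*)\le h^*$. A new node then satisfies $h_j\le h_{\mathrm{pa}(j)}\vee U_t\le h^*$. Since $h_0=0$, induction gives $U_t\le h^*<G$ at all steps, so line 3 never rejects. By Lemma 5, neither does line 5.

**Decomposition.** Call the nonzero nodes among $k_t,k_t^-,(k_t^-)^-,\dots$ *active* at step $t$. Then
$$h_{k_t}=\sum_{j\text{ active}}D_j,\qquad Q_t\ge c+\sum_{j\text{ active}}\ell_{j,t}.$$
Node $j$ is active exactly while $j\le k_t<j+\langle j\rangle_2$, that is, during the first $n_j$ steps of its regressor for some $n_j$. At most $L+1$ nodes are active at once, so $\sum_jn_j\le(L+1)T$.

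We have $Q_t(z_t)=U_t(s_t)$ except at overridden or rejecting steps, where $Q_t(z_t)\le U_t(s_t)+3G$. Therefore
$$X\le\sum_t(U_t-h_{k_t})(s_t)+\sum_t\big(h_{k_t}(s_t)-h_{k_t}(s_{t+1})\big)+\sum_j\mathrm{Err}_j+3G(N+1),$$
where $\mathrm{Err}_j$ is the sum of $D_j(s_{t+1})-\ell_{j,t}(z_t)$ over the steps at which $j$ is active.

A term of the first sum is at most $B\Delta_j$ if node $j$ is created, at most $G$ if the run rejects, and at most $\rho$ otherwise. Note that $\rho T\le M$. The second sum is at most $\sum_{t\ge2}(h_{k_t}-h_{k_{t-1}})(s_t)$, which is at most $\sum_j\Delta_j$ by Lemma 4. With (6),
$$X\le\sum_j\mathrm{Err}_j+\widetilde O(BM+GN).\tag{7}$$
Up to this point we have used only (1) and (3).

Let $\mathcal V_j$ be the sum of $\mathbb VD_j(z_t)$ over the steps at which $j$ is active. Lemma 3 gives
$$\mathrm{Err}_j\lesssim d\sqrt{\mathcal V_j}+d^{3/2}b_jn_j^{1/4}.$$
By Hölder's inequality, (6) and $M\lesssim d^2G$,
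$$d^{3/2}\sum_jb_jn_j^{1/4}\le d^{3/2}\Big(\sum_jb_j\Big)^{3/4}\Big(G\sum_jn_j\Big)^{1/4}\lesssim d^3GT^{1/4}.$$

**Part 2.** We have $d^3GT^{1/4}\le G\sqrt{d^3T}+d^{9/2}G$ and $\mathcal V_j\le G\|PD_j\|_\infty n_j$. By Cauchy–Schwarz and Lemma 5,
$$d\sum_j\sqrt{\mathcal V_j}\le d\Big(G\sum_j\|PD_j\|_\infty\Big)^{1/2}\Big(\sum_jn_j\Big)^{1/2}\lesssim G\sqrt{d^3T}.$$

**Part 3.** Now $d^3GT^{1/4}\le\sqrt T+d^6G^2\le\sqrt T+BM$. Call $j$ *small* if $\rho\langle j\rangle_2\le1/(d^2M)$, and *large* otherwise. Since $\mathcal V_j\le b_j^2n_j$,
$$d\sum_{j\text{ small}}\sqrt{\mathcal V_j}\le d\Big(\sum_jb_j\Big)^{1/2}\Big(\frac1{d^2M}\sum_jn_j\Big)^{1/2}\lesssim\sqrt T .$$

To treat the large nodes, we claim that every node satisfies
$$h_j(s)\le c(s,a)+Ph_j(s,a)+\epsilon\qquad\text{for all }(s,a).$$
This holds for $j=0$ because $c\ge-\epsilon$. If $j$ is created at step $t$, then $h_j\le h_{\mathrm{pa}(j)}\vee U_t$. The function $h_{\mathrm{pa}(j)}$ is at most the right side by induction, since $h_{\mathrm{pa}(j)}\le h_j$. By Lemma 4,
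$$U_t(s)\le(c+Ph_{k_t})(s,a)\le(c+Ph_j)(s,a)+\Delta_j/B,$$
and $\Delta_j/B\le M/B\le\epsilon$. This proves the claim.

Apply Lemma 13 to $h_j$ and $h_{j^-}$ over the steps at which $j$ is active. Since $c+\epsilon\ge0$, the claim gives
$$\mathcal V_j\lesssim G\sum_t(c(z_t)+\epsilon)+G^2\le G(X_++\epsilon T+G),$$
where the sum is over the whole run. The large nodes are multiples of a number exceeding $2^L/(d^2M^2)$, so there are at most $d^2M^2$ of them. By the choice of $\epsilon$,
$$d\sum_{j\text{ large}}\sqrt{\mathcal V_j}\lesssim\sqrt{(X_++\epsilon T+G)/\epsilon}.$$
Inserting these bounds in (7) gives $X\lesssim\sqrt{X_+/\epsilon}+\sqrt T+BM+GN$. Solve for $X$ and use $1/\epsilon\le BM$. ∎

## Appendix C Frozen Reference Function

We prove Lemma 8 by combining a buffer in the style of R-max [5] with least-squares value iteration [13].

**The procedure.** For a large absolute constant $c_0$, set
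$$\alpha=\frac\epsilon{6\Gamma},\quad\beta_0=c_0\Gamma d\sqrt\iota,\quad\lambda=\frac{32\beta_0\Gamma^2}\alpha,\quad\theta=\frac\alpha{12\lambda},\quad n=1+\Big\lceil\Gamma\log\frac{8\Gamma}\alpha\Big\rceil .$$
Let $\Lambda$ be $I$ plus the Gram matrix of the features in the buffer. The transition $(z_t,s_{t+1})$ is stored if $\|\varphi_t\|_{\Lambda^{-1}}>\theta$. A new phase begins when $\det\Lambda$ exceeds twice its value at the start of the current phase.

There are at most $\kappa$ phases. We have $1/\alpha\le3\Gamma^2$ and $1/\theta\lesssim d\Gamma^7$. By (E), the buffer has size $m\lesssim d/\theta^2\lesssim d^3\Gamma^{14}$.

At the start of a phase, freeze $\bar\Lambda=\Lambda$ and define
$$g(z)=\|\varphi(z)\|_{\bar\Lambda^{-1}},\qquad\widehat PV(z)=\varphi(z)^\top\bar\Lambda^{-1}\sum_{\tau\text{ stored}}\varphi_\tau V(s_{\tau+1}).$$
Starting from $V_0^+=\Gamma$ and $V_0^-=0$, compute for $i=1,\dots,n$
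$$Q_i^\pm=\mathrm{Clip}\big(r+\gamma\widehat PV^\pm_{i-1}\pm\lambda g;\ 0,\Gamma\big),\qquad V_i^\pm=\max_aQ_i^\pm(\cdot,a).$$
Put $u=V_n^+-V_n^-$ and $\mathcal E=\{u>\epsilon/2\}$. The exploratory action maximizes $Q_n^+(s,\cdot)$.

Let $W(s)$ be the value $V_n^+(s)$ from the first phase in which $s\notin\mathcal E$, and let $W(s)=\Gamma$ if there has been no such phase. Part 2 of the lemma holds by definition.

To evaluate $W$, we keep two vectors and one matrix from each phase. A stored transition takes $O(Ad)$ numbers, and the start of a phase takes $O(nmAd^2)$ operations plus a matrix inversion. This gives the resource bounds.

**Accuracy.** Every iterate is $0$, $\Gamma$, or a function
$$\max_a\mathrm{Clip}\big(r+\langle\varphi,w\rangle\pm\lambda\|\varphi\|_{\Lambda'^{-1}};0,\Gamma\big)\qquad\text{with }\|w\|_2\le\Gamma T,\ \Lambda'\succeq I.$$
Covering $w$ and $\lambda^2\Lambda'^{-1}$, as in [13, Lemma D.6], gives a $1/T$-net of this class in supremum norm. Its size $\mathcal N$ satisfies $\log\mathcal N=O(d^2(\iota+\log c_0))$.

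The decision to store a transition is made before $s_{t+1}$ is seen. So [13, Lemma D.4] applies to the features $\varphi_t\mathbf 1\{t\text{ stored}\}$. With failure probability $\delta/(20T)$, it gives at all times and for all $V$ in the class
$$\Big\|\sum_{\tau\text{ stored}}\varphi_\tau\big(V(s_{\tau+1})-PV(z_\tau)\big)\Big\|^2_{\Lambda^{-1}}\le4\Gamma^2\Big(\frac d2\log(1+T)+\log\frac{20T\mathcal N}\delta\Big)+8 .\tag{8}$$
Regularization adds at most $\Gamma\sqrt d$ to the norm. For large enough $c_0$, every iterate therefore satisfies $|\widehat PV-PV|\le\beta_0g$. Since $\lambda\ge\beta_0$, induction gives $V_i^-\le V_\gamma^*\le V_i^+$. This proves part 1.

**Convergence of the iterates.** Compare $Q_i^\pm$ with the same expression using $P$ in place of $\widehat P$. Where $\lambda g\ge2\Gamma$, both are clipped to the same endpoint, because $\lambda\ge2\beta_0$. Elsewhere they differ by at most $2\Gamma\beta_0/\lambda=\alpha/(16\Gamma)$.

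The update using $P$ is a $\gamma$-contraction. Hence
$$\|V^\pm_{i+1}-V^\pm_i\|_\infty\le\gamma\|V^\pm_i-V^\pm_{i-1}\|_\infty+\frac\alpha{8\Gamma},$$
and so $\|V_n^\pm-V_{n-1}^\pm\|_\infty\le\gamma^{n-1}\Gamma+\alpha/8\le\alpha/4$.

**Counting exploratory steps.** Suppose $s_t\in\mathcal E$ and the transition is not stored. Then $g(z_t)\le\sqrt2\theta$ by (E), and
$$u(s_t)\le(Q_n^+-Q_n^-)(z_t)\le\gamma Pu(z_t)+\alpha/2+4\lambda g(z_t)\le\gamma Pu(z_t)+\alpha .$$
Since $u(s_t)>\epsilon/2=3\alpha\Gamma$ and $1/\gamma\ge1+1/\Gamma$, it follows that $Pu(z_t)\ge u(s_t)+\alpha$.

Let $\psi=(u-\epsilon/2)_+$. The drift $P\psi(z_t)-\psi(s_t)$ is then

- at least $\alpha$ at exploratory steps that are not stored;
- at least $0$ when $s_t\notin\mathcal E$;
- at least $-\Gamma$ at every step.

Consider a phase with $N'$ exploratory steps and $m'$ stored steps. Its total drift is at least $\alpha N'-(\Gamma+\alpha)m'$. Lemma 13 gives $\sum_t\mathbb V\psi(z_t)\lesssim\Gamma^2(m'+1)$, so telescoping and (F) bound the total drift by $\widetilde O(\Gamma\sqrt{m'+1})$. Hence $N'\lesssim\Gamma(m'+1)/\alpha$.

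Summing over phases, the number $N$ of exploratory steps satisfies
$$N\lesssim\Gamma(m+\kappa)/\alpha\lesssim d^3\Gamma^{17}.$$

Finally, if $s_{t+1}\in\mathcal E_t$, then step $t+1$ is exploratory or step $t$ ends a phase. By (F), the sum $Y=\sum_tP(\mathcal E_t\mid z_t)$ satisfies $Y\le N+\kappa+\widetilde O(\sqrt Y+1)$. So $Y\lesssim d^3\Gamma^{17}$, which proves part 3. ∎

## Appendix D General Function Classes

**Lemma 14.** If an $(\omega,\kappa)$-oracle exists, then (1) holds with $K=3201L\omega^2$.

*Proof.* The functions with $\|PD_j\|_\infty\le2^{-L}$ contribute at most $1$ in total. Fix $x\in\{2^{-1},\dots,2^{-L}\}$, and relabel so that $D_1,\dots,D_N$ are the functions with $x<\|PD_j\|_\infty\le2x$. It suffices to show that $Nx\le1600\omega^2$.

Choose $z_j$ with $PD_j(z_j)>x$, and define
$$f=\frac12+\frac1{20}\sum_{j\le N}D_j,\qquad f^{(j)}=f-\frac1{20}D_j .$$
Give the oracle each of $z_1,\dots,z_N$ exactly $1/x$ times, with independent Bernoulli labels. This uses $N/x\le2T^2$ pairs.

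Compare labels of mean $Pf$ with labels of mean $Pf^{(j)}$. All means lie in $[0.5,0.55]$, where $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le5(a-b)^2$. The divergence between the two experiments is therefore at most
$$\frac5{400x}\sum_{i\le N}PD_j(z_i)^2\le\frac1{40}\sum_{i\le N}PD_j(z_i).$$
Since $\sum_jD_j\le1$, its average over $j$ is at most $1/40$. By Pinsker's inequality, the average total variation distance is below $1/8$.

Say that $j$ is *detected* if some output satisfies $\ell(z_j)>Pf^{(j)}(z_j)$. Under $f^{(j)}$ this has probability at most $1/40$. Under $f$, the expected fraction of detected indices is therefore below $1/4$.

So with positive probability under $f$, the oracle's guarantee holds and at least $N/2$ indices are undetected. Each of the $1/x$ queries at an undetected index has error at least $x/20$. Thus $N/40\le\omega\sqrt{N/x}$, as required. ∎

*Proof of Theorem 12.* Take $K$ from Lemma 14, so that $M\lesssim\kappa\omega^2H$ and $B\lesssim\kappa\omega^2$. Let $\ell_{j,t}$ be $b_j$ times the output of the oracle at node $j$.

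With probability at least $1-\delta$, all of the at most $T$ oracles meet their guarantees and (F) holds for each of their targets. Then (1) and (3) hold, and with them Lemmas 4, 5, 6(1) and inequality (7).

The oracle's error bound and (F) give $\mathrm{Err}_j\lesssim\omega b_j\sqrt{n_j}$. By Cauchy–Schwarz and (6), $\sum_j\mathrm{Err}_j\lesssim\omega\sqrt{MGT}$. Every run therefore has cost at most
$$\bar X=\widetilde O\big(\omega^2H\sqrt{\kappa T}+\omega^4\kappa^2H\big).$$
As in the proof of Theorem 9, $R_T\le(3L+4)\bar X$. There are $\widetilde O(B)$ stored nodes, each with one running oracle and $\widetilde O(B)$ saved outputs. ∎
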